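# Causal Mediation with a Slowly Learned First-stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** When people choose a mediator, direct and indirect effects can be estimated with a control function built from the mediator propensity score. Existing theory asks that this first-stage be learned faster than $n^{-1/4}$. I study whether this is necessary, in a selection model with a linear outcome index, known treatment assignment probabilities and overlap. If only conditional means are restricted, the rate cannot be relaxed, even when the control functions are known. The answer changes if the outcome errors are continuous, independent of covariates, have enough smooth moments, and satisfy a rank condition. For each fixed $k\ge2$ at which these conditions hold, I construct an estimator with error of order $n^{-1/2}+\mathbb E|\hat\pi-\pi|^k$, where $\hat\pi-\pi$ is the first-stage error. It is asymptotically normal when the second term is negligible, and it does not require knowledge of the error distribution. Normal errors satisfy the conditions for every $k$, and then any polynomial uniform first-stage rate permits $\sqrt n$ inference. The rate is optimal, and the rank condition cannot be dropped.

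---

A lottery can show that access to health insurance improves well-being (Finkelstein et al. 2012). It cannot show how much of the gain comes from seeing a doctor, because people decide for themselves whether to go. Causal Mediation (CM) seeks this split between direct and indirect effects (Imai, Keele and Yamamoto 2010). An instrument for the mediator can identify it despite self-selection (Frölich and Huber 2017).

Hogan-Hennessy (2025) does so in two stages: estimate the probability of taking the mediator, then include Control Functions (CFs) of that probability in an outcome regression. That paper requires a $\sqrt n$-consistent first-stage, which excludes most machine learning methods, and leaves open whether the approach can be made doubly robust. Yet theory says little about how take-up varies with a long list of covariates. How accurately must take-up be modelled before a mechanism can be measured?

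The best answer so far is an error smaller than $n^{-1/4}$. This is the benchmark of double machine learning (Chernozhukov et al. 2018), which Pan and Zhang (2024) bring to selection models. It is also what Kim and Lee (2025) require of a non-parametric first-stage, in a model descended from Ahn and Powell (1993). The condition is demanding: for a Lipschitz propensity score, it already fails in the worst case with two continuous covariates.

I give three results, all for a selection model with a linear outcome index, known assignment probabilities and overlap.

1. If the model restricts only conditional means, the $n^{-1/4}$ barrier is real. No estimator avoids an error of the order of the squared first-stage error, even with known CFs.
2. The barrier disappears when the errors are continuous, independent of covariates, have enough smooth moments, and meet a rank condition. It is then enough that $\mathbb E|\hat\pi-\pi|^k=o_p(n^{-1/2})$, for one $k$ at which the conditions hold. They hold for every $k$ under normal errors, and under many others. In those cases, $\sqrt n$ inference is possible for a propensity score with any positive Hölder exponent, in any fixed dimension.
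3. The dependence on $\mathbb E|\hat\pi-\pi|^k$ is optimal, and without the rank condition the squared error returns.

The reasoning is economic. A small first-stage error changes which people at the margin take the mediator, whereas a direct effect moves the outcomes of all takers. I use a polynomial in the outcome residual that averages nearly zero among marginal people, but responds to a shift among all takers.

Moment conditions that are insensitive to a nuisance to high order are not new. Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024) derive them from a parametric likelihood, and my rank condition is a counterpart of theirs. Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) obtain them in the partially linear model. They need a first-stage residual whose higher moments do not vary with covariates, which a binary mediator does not supply.

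The difficulty here is that the right polynomial depends on an unknown error distribution, seen only through the inaccurate first-stage. The main step is to show that instrumental variables, applied within bins of the estimated propensity score, still recover an adequate polynomial. The use of instruments recalls the polynomial errors-in-variables method of Hausman et al. (1991). To my knowledge, this is the first selection correction with unknown error distribution that remains $\sqrt n$-consistent under arbitrarily slow polynomial first-stage rates. The lower bounds use the mixture method of Birgé and Massart (1995) and Robins et al. (2009), and treat the first-stage as a black box, as in Balakrishnan, Kennedy and Wasserman (2023).

Section 1 sets out the model and the limit of conditional means. Section 2 describes the way around it. Section 3 gives the estimator and its properties, and Section 4 concludes.

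## 1 Causal Mediation (CM) with an Estimated First-stage

The data are independent draws of a binary treatment $Z_i$, a binary mediator $D_i=D_i(Z_i)$, an outcome $Y_i=Y_i(Z_i,D_i)$ and covariates $X_i$. The covariates include any instruments. Following Hogan-Hennessy (2025), the Average Direct Effect (ADE) and Average Indirect Effect (AIE) are

$$\text{ADE}=\mathbb E\big[Y_i(1,D_i(Z_i))-Y_i(0,D_i(Z_i))\big],\qquad \text{AIE}=\mathbb E\big[Y_i(Z_i,D_i(1))-Y_i(Z_i,D_i(0))\big].$$

### 1.1 Identification of CM Effects

**Assumption CF–1.** Selection model. For $z,d=0,1$,

$$D_i(z)=\mathbb 1\{U_i\le\pi(z;X_i)\},\qquad Y_i(z,d)=w(z,X_i)^\top\theta_d+V_i(z,d),$$

$$\mathbb E[V_i(z,d)\mid U_i,Z_i,X_i]=m_d(U_i).$$

Here $U_i$ is uniform on $(0,1)$ and independent of $(Z_i,X_i)$. The vector $w$ is known and bounded, with first entry $z$. The assignment probability $a_i=\Pr(Z_i=1\mid X_i)$ is known and bounded away from 0 and 1.

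$U_i$ is unobserved resistance to the mediator, as in Heckman and Vytlacil (2005). The functions $\pi,m_0,m_1$ are unknown, and intercepts are absorbed in $m_d$. The vector $w$ may contain controls and their interactions with treatment. Write $P_i=\pi(Z_i;X_i)$ and $W_i=w(Z_i,X_i)$.

**Assumption CF–2.** Overlap. There is an open interval $I'$, with closure in $(0,1)$, on which $P_i$ has a density bounded above and away from zero. The smallest eigenvalue of $\operatorname{Var}(W_i\mid P_i=p)$ is bounded away from zero on $I'$. The researcher knows a compact interval $I\subset I'$ of positive length.

This is the job of an instrument for take-up costs: it lets treatment and controls vary while the propensity score stays fixed. Full support is not needed.

Under CF–1, $\mathbb E[Y_i\mid Z_i,X_i,D_i=d]=W_i^\top\theta_d+\lambda_d(P_i)$ for unknown CFs $\lambda_d$, so CF–2 identifies $\theta_d$. Put $\gamma_i=(w(1,X_i)-w(0,X_i))^\top\theta_{D_i}$. The indirect effect in one arm is the total effect minus the direct effect at the other arm's mediator value. Hence

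$$\text{ADE}=\mathbb E[\gamma_i],\qquad \text{AIE}=\mathbb E\left[\frac{Z_i-a_i}{a_i(1-a_i)}Y_i-\left(Z_i\frac{1-a_i}{a_i}+(1-Z_i)\frac{a_i}{1-a_i}\right)\gamma_i\right].\tag{1}$$

This is a weighted form of the representation in Hogan-Hennessy (2025). It reduces the problem to estimating $\theta_0$ and $\theta_1$.

### 1.2 The Limit of Conditional Means

The researcher has $2n$ observations, and a first-stage $\hat\pi$ with values in $[0,1]$, fitted by any method on separate data. Write $\hat P_i=\hat\pi(Z_i;X_i)$ and

$$\mathcal E_k=\mathbb E|\hat P_i-P_i|^k,$$

where the expectation holds $\hat\pi$ fixed.

People who share an estimated propensity score have different true scores. If the CF is curved, this dispersion changes their mean outcome. If the dispersion differs between treatment arms, the change looks like a direct effect.

**Theorem 1.** *Fix $r\ge1$, $0\le s<r/4$ and $\varepsilon_n\ge n^{-1/4}$. There exist $\hat\pi$, a constant $c>0$, and for each $n$ a class of processes with one instrument, $r$ controls and a binary outcome, such that:*

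- *CF–1 and CF–2 hold with common constants, and with the same smooth $m_0,m_1$;*
- *$\sup|\pi-\hat\pi|\le\varepsilon_n$, and $\pi-\hat\pi$ lies in the unit Hölder ball of order $s$.*

*For large $n$, every estimator of the ADE misses by at least*

$$c\min\big\{\varepsilon_n^2,\;n^{-4s/(4s+r)}\big\}$$

*with probability at least $1/3$ under some process in the class. The same holds for the AIE. Proof: see Appendix A.1.*

Here $s=0$ means that no smoothness is imposed. The bound is of larger order than $n^{-1/2}$ whenever $n^{1/4}\varepsilon_n\to\infty$.

The CFs are the same throughout the class, so the researcher may be told them. An estimator whose bias was the product of first-stage error and CF error would then be $\sqrt n$-consistent. Thus no estimator is doubly robust in this sense.

## 2 Solving First-stage Bias via the Marginal Taker

Classical selection models restrict more than means. They take the errors to be independent of covariates (Heckman 1979; Chamberlain 1986). Fix an integer $k\ge2$, and put $N=2k-1$.

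**Assumption CF–3.** Independent errors. The distribution of $V_i(z,d)$ given $(U_i,Z_i,X_i)$ depends only on $U_i$ and $d$. Write $(U,V_d)$ for a pair with this distribution. The error $V_d$ has no atoms, and $\mathbb E[V_d^{4N}]<\infty$. For $j\le N$, the function $\mathbb E[V_d^j\mid U=u]$ has $N$ bounded continuous derivatives on $I'$.

The distribution is unknown, and $V_d$ may depend strongly on $U$. What CF–3 adds is that every polynomial $f$ of degree at most $N$ has its own control function:

$$\mathbb E\big[\mathbb 1\{D_i=d\}f(Y_i-W_i^\top\theta_d)\mid Z_i,X_i\big]=\Lambda_d(f;P_i),$$

$$\Lambda_1(f;p)=\mathbb E[f(V_1)\mathbb 1\{U\le p\}],\qquad \Lambda_0(f;p)=\mathbb E[f(V_0)\mathbb 1\{U>p\}].$$

The derivative of $\Lambda_d(f;p)$ in $p$ is $\pm\mathbb E[f(V_d)\mid U=p]$, which involves only marginal people. The response to a shift in outcomes is $\Lambda_d(f';p)$, which involves everyone who chooses $d$.

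**Assumption CF–4.** Rank condition. For each $d$ and $q\in I$, there is a polynomial $f$ of degree at most $N$ with

$$\frac{\partial^j}{\partial u^j}\mathbb E[f(V_d)\mid U=u]\Big|_{u=q}=0\quad(j=0,\dots,N-1),\qquad \Lambda_d(f';q)=1.\tag{2}$$

Its coefficients and $\Lambda_d(f;q)$ lie in $[-B,B]$, for a known constant $B$.

For such a polynomial, $\Lambda_d(f;p)-\Lambda_d(f;q)=O(|p-q|^{2k})$. Its control function is so flat that a rough value of the propensity score will do. System (2) has $N+1$ linear equations in $N+1$ coefficients, so the condition is mild.

**Proposition 1.** *Suppose CF–3 holds.*

*(a) Let $V_d=m_d(U)+\eta_d$, with $\eta_d$ independent of $U$ and $m_d$ strictly monotone or constant. Then CF–4 holds for large enough $B$. In particular, the bivariate normal selection model satisfies CF–3 and CF–4 for every $k$.*

*(b) Fix $d$ and $q\in I'$. Mix the distribution of $(U,V_d)$ with that of a normal selection model with non-zero correlation. For all but at most $N+1$ mixing weights, (2) has uniformly bounded solutions on an interval around $q$.*

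*Proof: see Appendix A.2.*

Part (a) places no parametric restriction on the selection curve or the noise. Part (b) shows that any failure of (2) can be removed locally by an arbitrarily small perturbation.

## 3 Estimation of CM Effects

### 3.1 The Estimator

Choose $\rho_n\to0$ with $\rho_n\ge n^{-1/2}$, as an upper bound for $\mathcal E_k$. For inference, take $\rho_n=n^{-1/2}$. Split the data into halves, with sample means $\hat{\mathbb E}_1$ and $\hat{\mathbb E}_2$.

Cut $I$ into $\lceil\rho_n^{-3/(5k)}\rceil$ bins $I_b$, of equal width $h$ and with left endpoints $q_b$. When $\hat P_i\in I_b$, put

$$T_i=(\hat P_i-q_b)/h,\qquad t_i=(1,T_i,\dots,T_i^N)^\top,\qquad Q_i=(t_i^\top,W_i^\top)^\top.$$

Let $\tilde W_i=W_i-\hat\Pi_bt_i$, where $\hat\Pi_b$ comes from regressing $W_i$ on $t_i$ within bin $b$ of the first half.

Fix $d$, and put $S_i=\mathbb 1\{D_i=d\}$. Give each bin a polynomial $f_b$ of degree at most $N$ and a constant $\kappa_b$, and define

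$$\psi_{d,i}(\vartheta)=S_i\,f_b(Y_i-W_i^\top\vartheta)-\kappa_b\qquad\text{for }\hat P_i\in I_b.$$

Both $\psi_{d,i}$ and $\tilde W_i$ are zero when $\hat P_i\notin I$.

**Step 1.** In the first half, regress $Y_i$ on $W_i$ and bin dummies, among those with $S_i=1$ and $\hat P_i\in I$. Call the slope $\bar\theta_d$. This is an ordinary CF estimate.

**Step 2.** Choose $\vartheta$ and all $(f_b,\kappa_b)$ to minimise

$$\sum_b\Big|\hat{\mathbb E}_1\big[\mathbb 1\{\hat P_i\in I_b\}\,Q_i\,\psi_{d,i}(\vartheta)\big]\Big|^2.$$

The constraints are that $|\vartheta-\bar\theta_d|\le\sqrt h$, that $\kappa_b$ and the coefficients of $f_b$ lie in $[-B,B]$, and that

$$\hat{\mathbb E}_1\Big[\mathbb 1\{\hat P_i\in I_b\}\big(S_if_b'(Y_i-W_i^\top\bar\theta_d)-\tfrac12\big)\Big]\ge0\quad\text{for each }b.\tag{3}$$

Call the minimising slope $\tilde\theta_d$, and keep the minimising $(f_b,\kappa_b)$. For fixed $\vartheta$, this is one convex quadratic programme per bin.

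**Step 3.** Take one Newton step in the second half:

$$\hat\theta_d=\tilde\theta_d+\hat J_d^{-1}\hat{\mathbb E}_2\big[\tilde W_i\psi_{d,i}(\tilde\theta_d)\big],\qquad \hat J_d=-\hat{\mathbb E}_2\Big[\tilde W_i\frac{\partial\psi_{d,i}}{\partial\vartheta^\top}(\tilde\theta_d)\Big].$$

If a constraint set is empty or a matrix is singular, report zero.

Let $\tau$ be the ADE, the AIE, or a coordinate of $\theta_d$. By (1), $\tau=\mathbb E[G_i+\sum_dH_{d,i}^\top\theta_d]$ for observed $G_i$ and bounded observed $H_{d,i}$. Only the AIE has $G_i\neq0$. The estimate is

$$\hat\tau=\hat{\mathbb E}_2\Big[G_i+\sum_dH_{d,i}^\top\hat\theta_d\Big].$$

Let $\hat\sigma^2$ be the second-half sample variance of

$$G_i+\sum_d\Big(H_{d,i}^\top\hat\theta_d+\hat{\mathbb E}_2[H_{d,i}]^\top\hat J_d^{-1}\tilde W_i\psi_{d,i}(\hat\theta_d)\Big).$$

### 3.2 Inference with a Slow First-stage

**Theorem 2.** *Fix $k\ge2$. Suppose CF–1 to CF–4 hold, and $\Pr(\mathcal E_k\le\rho_n)\to1$.*

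*(a) $\hat\tau-\tau=O_p(\rho_n)$. Given $\mathcal E_k\le\rho_n$, the bound is uniform over processes with bounded $\theta_d$ that meet the assumptions with common constants.*

*(b) If $\rho_n=n^{-1/2}$ and $\mathcal E_k=o_p(n^{-1/2})$, then $\hat\sigma$ and $1/\hat\sigma$ are $O_p(1)$, and*

$$\sqrt n\,(\hat\tau-\tau)/\hat\sigma\ \to_d\ \mathcal N(0,1).$$

*Proof: see Appendix A.3.*

With $k=2$, part (b) is the familiar $n^{-1/4}$ condition. With $k=3$ it asks for an $L^3$ error below $n^{-1/6}$, and with $k=5$ an $L^5$ error below $n^{-1/10}$. A uniform rate $n^{-\alpha}$ suffices whenever the assumptions hold for some $k>1/(2\alpha)$.

Neither $\pi$ nor $\hat\pi$ needs to be smooth. Since $\hat\theta_1$ uses outcomes only from takers, the same construction estimates slopes in the ordinary sample selection model.

**Corollary 1.** *Let $X_i\in[0,1]^r$, and let each $\pi(z;\cdot)$ be Hölder continuous with exponent $s\in(0,1]$. Suppose CF–1 to CF–4 hold for some $k>3r/(2s)$. Fit the first-stage by cell means on a further $n$ observations, using about $n^{1/3}$ equal cubes in each arm. Then Theorem 2(b) applies. Proof: see Appendix A.4.*

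Under mean restrictions alone, Theorem 1 rules out $\sqrt n$ estimation when smoothness is below a quarter of the number of controls. When CF–3 and CF–4 hold for every $k$, there is no such threshold.

### 3.3 Sharpness

**Theorem 3.** *Fix $k\ge2$, and let $\rho_n\to0$ with $\rho_n\ge n^{-1/2}$.*

*(a) There exist $\hat\pi$, $c>0$, and for each $n$ a class of processes satisfying CF–1 to CF–4 with common constants and $\mathcal E_k\le\rho_n$, with the following property. For large $n$, every estimator of the ADE misses by at least $c\rho_n$ with probability at least $1/3$ under some process in the class. The same holds for the AIE.*

*(b) If CF–4 is dropped and $\rho_n=n^{-\alpha}$, the statement holds with $c\rho_n^{2/k}$ in place of $c\rho_n$.*

*Proof: see Appendix A.5.*

Part (a) matches Theorem 2(a). With $k=2$, it shows that a guarantee on mean squared error alone cannot break the barrier: large first-stage errors must also be rare. Part (b) shows that, without the rank condition, the worst-case error is again at least of the order of the squared $L^k$ error.

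## 4 Summary and Concluding Remarks

The accuracy required of a first-stage depends on what the selection model says about outcomes. Mean restrictions leave a squared first-stage error that no estimator can remove. Under CF–1 to CF–4, it is replaced by the $k$-th moment of the error, and this is the best possible order.

The gain has costs. The estimator uses powers of the residual up to $2k-1$, so its variance may be large. The results are asymptotic, and I make no claim of efficiency. The outcome index must be correctly specified, and the outcome must be continuous. For binary outcomes, such as those in the Oregon application of Hogan-Hennessy (2025), Theorem 1 is the relevant result.

## A Supplementary Appendix

I drop the subscript $i$. Positive constants $c,C$ may change between lines, and depend on neither $n$ nor the bin.

### A.1 The Limit of Conditional Means

**Common design.** All three lower bounds take $Z\sim\text{Bernoulli}(1/2)$, independent of $X=(X^{\rm IV},X^-)$, which is uniform on $[0,1]^{1+r}$. Set

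$$W=Z,\qquad \hat\pi(z;x)=\tfrac15+\tfrac12x^{\rm IV}+\tfrac1{10}z,\qquad I'=(0.4,0.6),\qquad I=[0.45,0.55].$$

The baseline has $\pi=\hat\pi$ and $\theta_0=\theta_1=0$. CF–2 holds there, and continues to hold if $\pi(1;\cdot)$ is shifted by a function of $x^-$ bounded by $1/10$. By (1), $\text{AIE}=\text{ATE}-\text{ADE}$, where $\text{ATE}=\mathbb E[Y\mid Z=1]-\mathbb E[Y\mid Z=0]$.

**Testing argument.** Draw an alternative process at random. Suppose that, with probability tending to one, it belongs to the class and its effect differs from the baseline effect by at least $2\Delta$. Suppose also that the averaged distribution of the data is within $1/10$ of the baseline in total variation.

Consider an estimator that is strictly within $\Delta$ of the baseline effect with baseline probability above $2/3$. The same event has probability above $0.56$ under the averaged distribution. For large $n$, it therefore has probability at least $1/2$ under some separated alternative in the class, where it means a miss of at least $\Delta$. So every estimator misses by $\Delta$ with probability at least $1/3$ somewhere in the class.

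I also use the bounded differences inequality (McDiarmid 1989). If $\Gamma$ is a mean-zero function of independent variables, and changing the $j$-th changes $\Gamma$ by at most $c_j$, then $\mathbb Ee^{t\Gamma}\le\exp(t^2\sum_jc_j^2/8)$.

*Proof of Theorem 1.* Let the potential outcomes be binary, with

$$\mathbb E[Y(z,0)\mid U,Z,X]=\tfrac12,\qquad \mathbb E[Y(z,1)\mid U,Z,X]=\tfrac14+\tfrac12U^2+\theta_1z.$$

Choose a smooth $\zeta$, supported on $[-1,1]^r$, with $\sum_{j\in\mathbb Z^r}\zeta(x-j)^2=1$. Put $\ell=\lceil n^{2/(4s+r)}\rceil$ and $\eta=c_0\min\{\varepsilon_n,\ell^{-s}\}$. For independent uniform signs $\sigma_j$, the alternative has $\theta_1=-\eta^2/2$, an unchanged untreated arm, and

$$\pi(1;x)=\hat\pi(1;x)+\delta(x^-),\qquad \delta(x^-)=\eta\sum_{j\in\{0,\dots,\ell\}^r}\sigma_j\,\zeta(\ell x^--j).$$

For small $c_0$, we have $|\delta|\le\min\{\varepsilon_n,1/10\}$, and the Hölder norm of $\delta$ is at most $C\eta\ell^s\le1$.

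At each $x^-$, the first three moments of $\delta$ over the signs are $0,\eta^2,0$. With $p=\hat\pi(1;x)$,

$$\Pr(D=1,Y=1\mid Z=1,X=x)=\frac{p+\delta}4+\frac{(p+\delta)^3}6-\frac{\eta^2}2(p+\delta).$$

This averages to $p/4+p^3/6$, its baseline value. Take-up averages to $p$, so the other three cells of $(D,Y)$ also average to their baseline values.

The likelihood ratio for one observation is thus $1+R_\sigma$, where $|R_\sigma|\le C\eta$ and $R_\sigma$ has mean zero over $\sigma$ at every data point. For an independent copy $\sigma'$, let $\Gamma$ be the baseline expectation of $R_\sigma R_{\sigma'}$. Given $\sigma'$, it has mean zero, and flipping one $\sigma_j$ changes it by at most $C\eta^2\ell^{-r}$. The second moment of the averaged likelihood ratio is

$$\mathbb E(1+\Gamma)^{2n}\le\mathbb Ee^{2n\Gamma}\le\exp(Cn^2\eta^4\ell^{-r})\le\exp(Cc_0^4).$$

For small $c_0$, total variation is therefore at most $1/10$.

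The ADE changes by $(\eta^2/2)\Pr(D=1)\ge\eta^2/10$. The ATE averages to its baseline value, and flipping one sign changes it by at most $C\eta\ell^{-r}$. It therefore deviates by $O_p(\eta\ell^{-r/2})$. This is $o_p(\eta^2)$, since $\ell^r\ge n$ and $\eta\ge cn^{-1/4}$. So the AIE changes by at least $\eta^2/11$ with probability tending to one. The testing argument completes the proof. ∎

### A.2 The Rank Condition

*Proof of Proposition 1.* (a) Consider the map $f\mapsto\mathbb E[f(\cdot+\eta_d)]$ on polynomials of degree at most $N$. It preserves leading terms, so it is invertible, and it commutes with differentiation.

Choose $f$ with $\mathbb E[f(v+\eta_d)]=(v-m_d(q))^N$. Then $\mathbb E[f(V_d)\mid U=u]=(m_d(u)-m_d(q))^N$, which gives the homogeneous equations in (2). Also

$$\Lambda_1(f';q)=N\int_0^q(m_1(u)-m_1(q))^{N-1}du,$$

and likewise for $d=0$ with the integral over $(q,1)$. Since $N-1$ is even, this is positive for strictly monotone $m_d$. It is continuous in $q$, so dividing $f$ by it gives solutions bounded uniformly on $I$.

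For constant $m_d$, rescale $f(v)=v-\mathbb E[V_d]$ instead. In the normal model, $m_d$ is affine in $\Phi^{-1}$, the noise is independent of $U$, and all moments are finite and smooth.

(b) In a normal model with non-zero correlation, $m_d'(q)\ne0$. The homogeneous equations then force $\mathbb E[f(v+\eta_d)]$ to be a multiple of $(v-m_d(q))^N$. By part (a), system (2) is non-singular.

The entries of the system are linear in the distribution of $(U,V_d)$. Its determinant is thus a non-zero polynomial in the mixing weight, of degree at most $N+1$. Away from its roots, continuity in $q$ gives the claim. ∎

### A.3 Estimation with a Slow First-stage

*Proof of Theorem 2.* Since $\hat\pi$ is independent of the data, it suffices to treat a deterministic sequence with $\mathcal E_k\le\rho=\rho_n$, and with $\mathcal E_k=o(\rho)$ for part (b). Fix $d$ and drop it from the notation. Write $V=V(Z,d)$, $\delta=P-\hat P$ and $\varepsilon=\mathcal E_k^{1/k}$.

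Expectations are over a fresh observation, holding first-half quantities fixed. For a random variable $A$ and a list $(x_b)$ indexed by bins, put

$$\langle A\rangle_b=h^{-1}\mathbb E\big[A\,\mathbb 1\{\hat P\in I_b\}\big],\qquad \|x\|=\Big(\sum_bh|x_b|^2\Big)^{1/2},\qquad \bar\rho=\rho/\sqrt h.$$

Since $h\asymp\rho^{3/(5k)}$ and $k\ge2$,

$$\varepsilon\le Ch^{5/3},\qquad \rho/h=o(h),\qquad h^{2k}+\bar\rho\varepsilon/h+\bar\rho^2=o(\rho).\tag{A1}$$

Define $\nu_b=\langle|\delta/h|^k\rangle_b^{1/k}$ and $\omega_b=h^{2k}+\langle|\delta|^k\rangle_b$. Then $\sum_bh\nu_b^k\le(\varepsilon/h)^k$, and

$$\max_b\nu_b\le\varepsilon h^{-1-1/k}\le Ch^{1/6},\quad \|\nu\|\le\varepsilon/h,\quad \sum_bh\omega_b\le h^{2k}+\mathcal E_k,\quad \|\omega\|\le C\bar\rho.\tag{A2}$$

The last bound uses $\|\omega\|\le h^{-1/2}\sum_bh\omega_b$.

**Lemma 1.** *For large $n$, the eigenvalues of $\langle QQ^\top\rangle_b$ lie in $[c,C]$ for all $b$.*

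*Proof.* Define $Q^*$ like $Q$, with $P$ in place of $\hat P$. Consider the quadratic form of $h^{-1}\mathbb E[\mathbb 1\{P\in I_b\}Q^*Q^{*\top}]$ at $(x_1,x_2)$, where $x_2$ multiplies $W$.

By CF–2, the form is bounded above, and conditioning on $P$ shows it is at least $c|x_2|^2$. The density lower bound and the triangle inequality show that its square root is at least $c|x_1|-C|x_2|$. Together these bound its eigenvalues away from zero.

Now fix $\beta>0$. Markov's inequality and (A2) give $\Pr(|\delta|>\beta h)\le\varepsilon^k/(\beta h)^k=o(h)$. When $|\delta|\le\beta h$, the bin indicators for $P$ and $\hat P$ agree unless $P$ is within $\beta h$ of an endpoint of $I_b$. That event has probability at most $C\beta h$. Where both indicators equal one, $|Q-Q^*|\le C\beta$.

The two matrices therefore differ by at most $C\beta+o(1)$, uniformly in $b$. Take $\beta$ small. ∎

Let $W^\circ=W-\Pi_bt$ be the population residual in bin $b$, so that $\langle W^\circ t^\top\rangle_b=0$. By Lemma 1, $\Pi_b$ is bounded, $c\le\langle1\rangle_b\le C$, and $\langle W^\circ W^{\circ\top}\rangle_b$ has eigenvalues in $[c,C]$.

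The next lemma is the main step. It says that a smooth function of the true score that is nearly orthogonal to polynomials in the estimated score is even closer to orthogonal to $W^\circ$.

**Lemma 2.** *Let $F$ be bounded on $[0,1]$, with $2k$ bounded derivatives on $I'$. Put $u_b=\langle tF(P)\rangle_b$. For large $n$,*

$$|\langle W^\circ F(P)\rangle_b|\le C(\nu_b|u_b|+\omega_b),$$

*uniformly over $b$ and over functions $F$ with common bounds.*

*Proof.* Let $\alpha$ have entries $h^jF^{(j)}(q_b)/j!$, for $j=0,\dots,N$. When $\hat P\in I_b$, Taylor's theorem at $q_b$ gives

$$F(\hat P)=\alpha^\top t+O(h^{2k}),\qquad h^j|F^{(j)}(\hat P)|\le C(|\alpha|+h^{2k})\quad(j\le N).$$

Taylor's theorem at $\hat P$ gives

$$F(P)=\sum_{j<k}F^{(j)}(\hat P)\,\delta^j/j!+O(|\delta|^k).$$

This also holds when $P\notin I'$, since then $|\delta|\ge c$ and every term is bounded.

By Hölder's inequality and (A2), $\langle|\delta/h|^j\rangle_b\le C\nu_b$ for $1\le j\le k$. Combining the expansions,

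$$\langle|F(P)-\alpha^\top t|\rangle_b\le C(\nu_b|\alpha|+\omega_b).\tag{A3}$$

Hence $u_b=\langle tt^\top\rangle_b\alpha+O(\nu_b|\alpha|+\omega_b)$. Lemma 1 and $\max_b\nu_b\to0$ imply $|\alpha|\le C(|u_b|+\omega_b)$. Finally, $\langle W^\circ t^\top\rangle_b\alpha=0$ and $W^\circ$ is bounded, so (A3) gives the claim. ∎

By CF–3, the functions $\Lambda(f;\cdot)-\kappa$ meet the conditions of Lemma 2, uniformly over bounded coefficients. They also satisfy $|\Lambda(f;P)-\Lambda(f;q_b)|\le C|P-q_b|$, and $\langle|P-q_b|\rangle_b\le Ch$. So for any bounded function $A$ of $(Z,X)$,

$$\langle A\,Sf(V)\rangle_b=\langle A\,\Lambda(f;P)\rangle_b=\Lambda(f;q_b)\langle A\rangle_b+O(h).\tag{A4}$$

**Sampling error.** When $S=1$, we have $Y-W^\top\vartheta=V+W^\top(\theta-\vartheta)$. For $|\vartheta-\theta|\le1$, every variable averaged in the first half is therefore a bounded linear combination of a fixed finite list. Each entry of the list is a monomial in $(T,W)$, multiplied by $1$ or by $SV^j$ with $j\le N$.

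Let $e_b$ be the sum over this list of the absolute errors in the sample versions of $\langle\cdot\rangle_b$. Each entry has a bounded second moment given $(Z,X)$, so $e_b^2$ has expectation at most $C/(nh)$. With (A1),

$$\|e\|=O_p(\bar\rho),\qquad \max_be_b\le\|e\|/\sqrt h=o_p(h).\tag{A5}$$

With probability tending to one, Lemma 1 then gives $|\hat\Pi_b-\Pi_b|\le Ce_b$ for all $b$.

**Step 1 is consistent.** By (A4),

$$\langle SWV\rangle_b-\frac{\langle SW\rangle_b\langle SV\rangle_b}{\langle S\rangle_b}=O(h).$$

By (A4) and Lemma 1, the matrix $\langle SWW^\top\rangle_b-\langle SW\rangle_b\langle SW\rangle_b^\top/\langle S\rangle_b$ has eigenvalues at least $c$. The error $\bar\theta-\theta$ is the inverse of the summed sample matrices, times the summed sample vectors. With (A5), $\bar\theta-\theta=O_p(h)$.

**Step 2 has a small criterion.** By (A4), (A5) and the last bound, the sample mean of $Sf'(Y-W^\top\bar\theta)$ within bin $b$ is $\Lambda(f';q_b)+o_p(1)$. This is uniform over bins and bounded coefficients. With probability tending to one, two things follow.

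- Every polynomial allowed by (3) has $\Lambda(f_b';q_b)\ge1/3$.
- The choice $\vartheta=\theta$, with $f_b$ from CF–4 at $q_b$ and $\kappa_b=\Lambda(f_b;q_b)$, is feasible.

For that choice, and $\hat P\in I_b$,

$$|\Lambda(f_b;P)-\kappa_b|\le C|P-q_b|^{2k}\le C(h^{2k}+|\delta|^k).$$

Its sample version of $\langle Q\psi\rangle_b$ is thus at most $C(\omega_b+e_b)$ in size. Step 2 minimises the norm $\|\cdot\|$ of these sample moments. So, at the minimiser, the population moments $v_b=\langle Q\psi(\tilde\theta)\rangle_b$ satisfy

$$\|v\|\le C(\|\omega\|+\|e\|)=O_p(\bar\rho).\tag{A6}$$

**Step 2 is accurate.** From now on, $f_b$ and $\kappa_b$ are the minimisers. Put

$$F_b=\Lambda(f_b;\cdot)-\kappa_b,\qquad u_b=\langle tF_b(P)\rangle_b,\qquad \Delta=\theta-\tilde\theta=o_p(1).$$

In bin $b$,

$$\mathbb E[\psi(\tilde\theta)\mid Z,X]=F_b(P)+\Lambda(f_b';P)\,W^\top\Delta+O(|\Delta|^2).\tag{A7}$$

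Multiplying by $t$ and averaging gives $|u_b|\le|v_b|+C|\Delta|$.

Let $J_b=\Lambda(f_b';q_b)\langle W^\circ W^{\circ\top}\rangle_b$, whose eigenvalues lie in $[c,C]$. Multiply (A7) by $W^\circ$ and average. The left side is $O(|v_b|)$, and by (A4) the coefficient on $\Delta$ is $J_b+O(h)$. Lemma 2 gives

$$c|\Delta|\le C\big(|v_b|+\omega_b+(\nu_b+h+|\Delta|)\,|\Delta|\big).$$

The last term can be absorbed on the left, so $|\Delta|\le C(|v_b|+\omega_b)$ for every $b$. Taking norms and using (A2) and (A6),

$$|\Delta|=O_p(\bar\rho),\qquad \|u\|=O_p(\bar\rho).\tag{A8}$$

**Step 3 has small bias.** We have $\tilde W=W^\circ-(\hat\Pi_b-\Pi_b)t$. Lemma 2 and the Cauchy–Schwarz inequality give

$$\big|\mathbb E[\tilde W\psi(\theta)]\big|=\Big|\sum_bh\langle\tilde WF_b(P)\rangle_b\Big|\le C(\|\nu\|+\|e\|)\|u\|+C\sum_bh\omega_b\le C\mathcal E_k+o_p(\rho),$$

where the last step uses (A1), (A2), (A5) and (A8).

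Put $J=\sum_bhJ_b$, whose eigenvalues lie in $[c,C]$. Given the first half, $\hat J$ has mean $J+o_p(1)$ and variance $O(1/n)$. Expanding the polynomial $\psi$ at $\tilde\theta$,

$$\hat{\mathbb E}_2[\tilde W\psi(\tilde\theta)]=\hat{\mathbb E}_2[\tilde W\psi(\theta)]+\hat J\Delta+O_p(|\Delta|^2).$$

Since $|\Delta|^2=o_p(\rho)$, substitution into Step 3 gives

$$\hat\theta-\theta=J^{-1}(\hat{\mathbb E}_2-\mathbb E)[\tilde W\psi(\theta)]+O_p(\mathcal E_k)+o_p(\rho).$$

Restoring $d$,

$$\hat\tau-\tau=(\hat{\mathbb E}_2-\mathbb E)[\xi]+O_p(\mathcal E_k)+o_p(\rho),\tag{A9}$$

$$\xi=G+\sum_d\Big(H_d^\top\theta_d+\mathbb E[H_d]^\top J_d^{-1}\tilde W\psi_d(\theta_d)\Big).$$

With probability tending to one, $\xi$ has a bounded fourth moment given the first half. The first term of (A9) is therefore $O_p(n^{-1/2})$. All constants so far depend only on the bounds in the assumptions and on $|\theta_d|$. This proves (a).

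**Normality.** I first show that $\operatorname{Var}(\xi)$, given the first half, is bounded away from zero.

Suppose $G=0$, and choose $d$ with $\mathbb E[H_d]\neq0$. For the ADE, the first entry of $\mathbb E[H_d]$ is $\Pr(D=d)>0$. Put $x=J_d^{-1}\mathbb E[H_d]$, so $|x|\ge c$. Given $(Z,X)$ and $D=d$, in bin $b$, $\xi$ is a constant plus $(x^\top\tilde W)f_b(V)$.

The feasible $f_b$ lie in a compact set of non-constant polynomials, and $V$ has no atoms. So the conditional variance of $f_b(V)$ is at least $c$ when $P\in I'$. Moreover, $\langle(x^\top\tilde W)^2\rangle_b\ge\langle(x^\top W^\circ)^2\rangle_b\ge c$, and $\Pr(\hat P\in I,P\notin I')\to0$. Hence $\operatorname{Var}(\xi)\ge c$.

For the AIE, use the event $\{\hat P\notin I,\ P\in I',\ D=1\}$, whose probability is bounded away from zero. On it, given $(Z,X)$, $\xi$ is affine in $V$ with slope at least one in absolute value. Again $\operatorname{Var}(\xi)\ge c$.

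Lyapunov's theorem now applies to (A9), conditionally on the first half. The variable used to compute $\hat\sigma$ differs from $\xi$ by $o_p(1)$ in sample mean square, so $\hat\sigma^2/\operatorname{Var}(\xi)\to_p1$. This proves (b). ∎

### A.4 A Cell-mean First-stage

*Proof of Corollary 1.* Let $\bar P$ be the population mean of $P$ within its cell, and set $\hat\pi=0$ in empty cells. Hölder continuity gives $|P-\bar P|\le Cn^{-s/(3r)}$.

Take a cell with probability $p_j$ and sample count $n_j$. Given $n_j$, the mean of $(\hat P-\bar P)^2$ in that cell is at most $2/(n_j+1)$. Also $\mathbb E[1/(n_j+1)]\le1/(np_j)$. Weighting by $p_j$ and summing over $O(n^{1/3})$ cells gives a mean squared error of $O(n^{-2/3})$.

Since $|\hat P-\bar P|^k\le|\hat P-\bar P|^2$,

$$\mathcal E_k=O_p\big(n^{-ks/(3r)}+n^{-2/3}\big)=o_p(n^{-1/2}).\qquad∎$$

### A.5 Sharpness

*Proof of Theorem 3.* Use the design of Appendix A.1 with $r=1$. Let $V_0$ be standard normal and independent of $U$.

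Cut the range of $X^-$ into $L$ equal cells, and perturb the propensity score independently across cells. For each $n$, take $L$ so large that two observations share a cell with negligible probability, and averages over cells are arbitrarily close to their expectations. It then suffices to compare the averaged distribution of one observation with the baseline.

**(a)** At baseline, $V_1$ is $\log U$ plus independent standard normal noise. Put $\gamma=\rho_n/4$, which is below $1/10$ for large $n$.

The alternative subtracts $\gamma$ from $V_1$ and sets $\theta_1=\gamma$, which leaves the treated arm unchanged. In cell $j$, it sets

$$\pi(0;x)=e^\gamma\sigma_j\,\hat\pi(0;x),\qquad \sigma_j\sim\text{Bernoulli}(e^{-\gamma}).$$

With $p=\hat\pi(0;x)$, averaged take-up is $p$. Among takers, $Ue^{-\gamma}$ is uniform on $(0,p)$, so $\log U-\gamma$ has the baseline distribution of $\log U$. Non-takers' outcomes are standard normal in both processes. The averaged distribution thus equals the baseline.

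With probability tending to one, at most a fraction $2\gamma$ of the cells have $\sigma_j=0$. Then CF–2 holds, and

$$\mathcal E_k\le2\gamma+(e^\gamma-1)^k\le\rho_n.$$

CF–3 holds, and Proposition 1(a) gives CF–4, with constants uniform in $\gamma$.

The ADE changes by $\gamma\Pr(D=1)\ge\gamma/4$, while the change in the ATE vanishes as $L\to\infty$. Both CM effects are thus separated by at least $\gamma/5$, and the testing argument applies.

**(b)** Let $\mathcal T_u$ be the time at which a standard Brownian motion started at $u$ leaves $(-1,1)$. Given $U=u$, let $V_1$ have the distribution of $\mathcal T_u$. It has no atoms, and its moments are polynomials in $u$, so CF–3 holds.

Put $\eta=c_0\rho_n^{1/k}$. The alternative has $\theta_1=\eta^2$. In cell $j$, it has $\pi(1;x)=\hat\pi(1;x)+\delta_j$, where $\delta_j$ is $\eta g_j$ clipped at $\pm1/10$ and the $g_j$ are independent standard normals. For small $c_0$, $\mathcal E_k\le\rho_n$ with probability tending to one.

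Fix $p=\hat\pi(1;x)\in[0.3,0.8]$. By symmetry, the baseline sub-distribution of takers' outcomes is $\frac12\int_{-p}^p\operatorname{Law}(\mathcal T_u)\,du$. Run the Brownian motion for time $\eta^2$, during which it exits with probability at most $Ce^{-c/\eta^2}$. By the Markov property, up to this error in total variation, the sub-distribution equals

$$\frac12\int_{-1}^1\Pr(|v-\eta g_j|<p)\,\operatorname{Law}(\eta^2+\mathcal T_v)\,dv.$$

By symmetry of $g_j$, $\Pr(|v-\eta g_j|<p)=\Pr(|v|<p+\delta_j)+O(e^{-c/\eta^2})$. Up to the same error, the last display equals

$$\int_0^1\Pr(v<p+\delta_j)\,\operatorname{Law}(\eta^2+\mathcal T_v)\,dv,$$

which is the averaged sub-distribution of takers under the alternative. Non-takers match exactly, because $\delta_j$ has mean zero.

Since $\eta$ decays polynomially, the total variation over $2n$ observations tends to zero. The ADE changes by at least $\eta^2/5$. Outcomes have bounded second moments, so the Cauchy–Schwarz inequality shows that the ATE changes by $o_p(\eta^2)$. The testing argument gives a miss of order $\eta^2\asymp\rho_n^{2/k}$ for both CM effects. ∎
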